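\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\LCS}{\mathrm{LCS}}

\title{Left out blocks and the longest common subsequence\\ for sequences of long independent blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Matzinger and Torres studied the length $L_n$ of the Longest Common Subsequence (LCS) of two independent binary sequences of length $n$ whose blocks have i.i.d.\ lengths, uniform on $\{l-1,l,l+1\}$. For large $l$ they showed that the variance is of order $n$, treating the blocks which an optimal alignment leaves out as an error term. We ask what these blocks really do, and answer the question as $l\to\infty$. If $n/l^3\to\infty$, their proportion is of order $l^{-2}$ and $\E[L_n]/n=1-4/(9l)+(\kappa+o(1))/l^2$, where $\kappa>0$ is given by a Brownian last passage problem. In the same regime $L_n$ is asymptotically Gaussian and $\VAR[L_n]\sim n/(81\,l)$. If instead $l\ll n\ll l^3$ and the sequences start with the same letter, the limit is not Gaussian and $\VAR[L_n]\sim(\frac{38}{81}-\frac{2}{3\pi})\,n/l$. Thus a vanishing proportion of left out blocks removes about $95\%$ of the variance. For equal first letters we also find the limit law when $n/l^3$ tends to a positive constant. With other constants, the results hold for any fixed non-degenerate law with finite support for the deviation of a block length from its mean $l$.
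\end{abstract}

\section{Introduction}
\subsection{Motivation}
Deleting letters from two words until they agree produces a common subsequence. One of maximal length is called a Longest Common Subsequence (LCS). A common subsequence can be displayed as an \emph{alignment}, in which the retained letters are matched in order and the others face gaps. The alignment is \emph{optimal} if it displays an LCS. A \emph{block} is a maximal run of equal letters.

Take two words of length $24$ with block lengths $(2,2,4,4,2,2,4,4)$ and $(4,4,2,2,4,4,2,2)$. Aligning them block by block matches $16$ letters. The following alignment matches $20$:
\begin{equation}\label{ex}
\begin{array}{c|c|c|c|c|c|c|c|c|c|c}
x&00&11&0000&1111&00&11&0000&1111&-&-\\\hline
y&-&-&0000&1111&00&11&0000&1111&00&11
\end{array}
\end{equation}
Four blocks are \emph{left out}, meaning that none of their letters is matched. In exchange, the other blocks meet partners which fit better.

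Now let the block lengths be independent and uniform on $\{l-1,l,l+1\}$, as in the model of Matzinger and Torres \cite{MT}. A left out block costs about $l$ letters, while a better partner is worth at most two. So left out blocks are rare for large $l$, and the argument of \cite{MT} needs only an upper bound on their number. Our question is the following. \emph{How many blocks does an optimal alignment leave out when the blocks are long, and what do they change in the mean and in the fluctuation of the LCS?}

They appear when the length of the sequences reaches the order $l^3$. Beyond that length they contribute only a second order term to the mean. However, they change the type of the limit law and divide the variance by more than twenty.

\subsection{Notation and history}
Let $L_n=|\LCS(X,Y)|$ for two independent random words of length $n$. For i.i.d.\ letters, Chv\'atal and Sankoff \cite{CS} showed that $\E[L_n]/n$ converges, and Kiwi, Loebl and Matou\v{s}ek \cite{KLM} found the asymptotics of the limit for large alphabets. Steele \cite{St} proved that $\VAR[L_n]=O(n)$. That this order is exact is known as Waterman's conjecture \cite{Wa}. Lember and Matzinger \cite{LM} proved it for strongly biased binary letters. Houdr\'e and I\c{s}lak \cite{HI} derived a central limit theorem from a lower bound on the variance.

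For the block model with $l$ large, $\VAR[L_n]=\Theta(n)$ is the result of \cite{MT,MT2}; see also \cite{LMT}. It is also shown in \cite{MT} that $\gamma_l=\lim_n\E[L_n]/n$ is at least $1-4/(9l)$, and that the proportion of left out blocks is asymptotically at most $4/(9(l-1))$. As $l\to\infty$, we obtain the constant in the first statement, the next term in the second, and the true order in the third. Our proofs do not use these results.

The closest method is that of Duan, Matzinger and Popescu \cite{DMP}. They split the scoring function for i.i.d.\ binary letters into an additive part and a remainder, and obtain a non-normal limit when only few gaps are allowed, all in one sequence. We use the same kind of splitting, but our alignments are unrestricted. Brownian limits of last passage problems near an axis appear in \cite{BM}. The particular Brownian problem which we meet is known from the parabolic Anderson model \cite{CMS}.

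We also need that the shape function of this problem has no corner at the origin. Differentiability of shapes was recently obtained by OpenAI \cite{OA} for first passage percolation with Gamma weights, and by Janjigian, Rassoul-Agha and Sepp\"al\"ainen \cite{JRS} for the corner growth model. Section \ref{s:corner} adapts the strategy of \cite{OA} to our setting. Other borrowed techniques are credited where they are used.

\section{Model and main ideas}
Fix a centered, non-constant random variable $a$ with finitely many values, which differ by integers. Let $l$ run through the numbers for which $l+a$ is always a positive integer. Let $b$, $(a_i)_{i\in\mathbb Z}$ and $(b_j)_{j\ge1}$ be independent copies of $a$. For $i\ge1$, the $i$-th blocks of the binary sequences $X^\infty$ and $Y^\infty$ have lengths $l+a_i$ and $l+b_i$. The first letters $X_1,Y_1$ are independent of these lengths. The words $X$ and $Y$ consist of the first $n$ letters, while $X^p$ and $Y^q$ consist of the first $p$ and $q$ blocks. Put
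\[N=2\lfloor n/(2l)\rfloor,\qquad T=N/l^2 .\]
Thus $N\sim n/l$ and $T\sim n/l^3$ when $n/l\to\infty$, and $\sqrt N=l\sqrt T$.

Let $d=\E|a-b|$ and $g(x)=\E|x-b|-d$, and define $h$ by
\begin{equation}\label{split}
|x-y|=d+g(x)+g(y)-2h(x,y).
\end{equation}
Then $\E g(a)=0$ and $\E h(x,b)=\E h(a,y)=0$. We set
\[\nu=\tfrac12\E[g(a)^2],\qquad \sigma^2=\E[h(a,b)^2]>0,\qquad S_N=\tfrac12\sum_{i=1}^N\big(g(a_i)+g(b_i)\big).\]

\begin{example}
In the model of \cite{MT}, $a$ is uniform on $\{-1,0,1\}$. Then $d=8/9$, $g(0)=-2/9$, $g(\pm1)=1/9$, $\nu=1/81$ and $\sigma^2=10/81$. The variable $-6S_N$ is the centered number of blocks of length $l$ in $X^N$ and $Y^N$.
\end{example}

Let $(W_x)_{x\in\mathbb Z}$ be independent standard Brownian motions. A \emph{path} $\pi$ moves on the levels $\mathbb Z$ in continuous time and makes a finite number $J(\pi)$ of jumps of size $\pm1$. Several jumps may occur at the same instant. Write $W(\pi)=\int dW_{\pi(s)}(s)$. Let $G(t,y)$ be the maximum of $W(\pi)-J(\pi)$ over the paths on $[0,t]$ from $0$ to $y$, and define
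\[\Lambda(v)=\lim_{t\to\infty}\frac{\E\, G(t,\lfloor vt\rfloor)}t,\qquad \mu=\Lambda(0),\qquad\kappa=\sigma^2\mu .\]
The constant $\mu$ is universal. We do not know its value, but Lemma \ref{mu} gives $1\le\mu<2.53$.

Consider an alignment of two words with $p$ and $q$ blocks. We call $(i,j)$ a \emph{one-to-one pair} if block $i$ of the first word and block $j$ of the second have letters matched with each other, and with no other block. List these pairs in order, with $(0,0)$ in front and $(p+1,q+1)$ at the end. The number of \emph{slips} is half the total variation of $i-j$ along the list. For instance, (\ref{ex}) has two slips.

\begin{theorem}\label{main}
Let $l\to\infty$ and $n/l^3\to\infty$, with no other relation between $n$ and $l$.
\begin{itemize}
\item[(i)] We have
\[\frac{\E[L_n]}n=1-\frac d{2l}+\frac{\kappa+o(1)}{l^2}.\]
In particular $\gamma_l$ has the same expansion.
\item[(ii)] Fix $\epsilon>0$. With probability tending to one, every optimal alignment has between $(\kappa-\epsilon)n/l^3$ and $(\kappa+\epsilon)n/l^3$ slips, and leaves out between $(\kappa-\epsilon)n/l^3$ and $(2\kappa+\epsilon)n/l^3$ blocks in total.
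\item[(iii)] We have $\E[(L_n-\E[L_n]+S_N)^2]=o(n/l)$. Consequently
\[\VAR[L_n]=(\nu+o(1))\frac nl,\qquad \frac{L_n-\E[L_n]}{\sqrt{n/l}}\Rightarrow\mathcal N(0,\nu).\]
\end{itemize}
\end{theorem}

For the model of \cite{MT}, part (iii) gives for each $\epsilon>0$ an $l_0$ such that
\[\Big|\frac ln\VAR[L_n]-\frac1{81}\Big|\le\epsilon\qquad\text{whenever }l\ge l_0\text{ and }n\ge l_0\,l^3 .\]
In general $g$ has slope $2\PP(b\le x)-1$, so $\nu=0$ exactly when $a$ is uniform on two points. In that case we only get $\VAR[L_n]=o(n/l)$. The range in (ii) reflects that a slip can be made in two ways: by leaving out two adjacent blocks, or by leaving out one block and joining its neighbours.

The next theorem shows that $l^3$ is the true threshold.

\begin{theorem}\label{short}
Assume $X_1=Y_1$. Let $l\to\infty$, $n/l\to\infty$ and $n/l^3\to\tau\in[0,\infty)$. Let $\zeta\sim\mathcal N(0,\nu)$ and $\xi\sim\mathcal N(0,\E[a^2]/2)$ be independent of each other and of $(W_x)$. Then $(L_n-n+\frac{dn}{2l})/\sqrt{n/l}$ converges, in law and with all moments, to
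\[\zeta+\max_\pi\Big\{\sigma W(\pi)-\frac{J(\pi)}{\sqrt\tau}-\Big|\frac{\pi(1)}{\sqrt\tau}+\xi\Big|\Big\}\quad\text{if }\tau>0,\qquad\quad \zeta+\sigma W_0(1)-|\xi|\quad\text{if }\tau=0 .\]
The maximum is over the paths on $[0,1]$ starting at $0$, and $\pi(1)$ is the final level.
\end{theorem}

For the model of \cite{MT} and $\tau=0$, the limit has variance $\frac{11}{81}+\frac13(1-\frac2\pi)\approx0.257$, against $\frac1{81}\approx0.012$ in Theorem \ref{main}.

\subsection{Slips and lattice paths}
From now on $C$ denotes a constant independent of $n$ and $l$, which may change from line to line, and $l$ is large. Unless stated otherwise, $X^\infty$ and $Y^\infty$ start with the same letter.

The number $D(x,y)=|x|+|y|-2|\LCS(x,y)|$ is the least number of insertions and deletions turning $x$ into $y$, so $D$ is a metric. For $p\equiv q\pmod 2$ we define the \emph{remainder} $R(p,q)$ by
\[D(X^p,Y^q)=\frac{d(p+q)}2+\sum_{i=1}^pg(a_i)+\sum_{j=1}^qg(b_j)-2R(p,q).\]
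A \emph{lattice path} for $(p,q)$ is an integer sequence $\pi(0),\dots,\pi(q+1)$ with $\pi(0)=0$ and $\pi(q+1)=(p-q)/2$. Put
\[J(\pi)=\sum_{j=0}^q|\pi(j+1)-\pi(j)|,\qquad H(\pi)=\sum_{j=1}^qh(a_{j+2\pi(j)},b_j),\]
\[M_{p,q}(\lambda)=\max_\pi\{H(\pi)-\lambda J(\pi)\}.\]
Both $R(p,q)$ and, for $0\le\lambda\le Cl$, $M_{p,q}(\lambda)$ are $Cl$-Lipschitz in $(p,q)$. For $R$ this is the triangle inequality. For $M$, stop or prolong a path and change its last value.

In Section \ref{s:comb} we show that
\begin{equation}\label{sandwich}
M_{p,q}(l+C)\le R(p,q)\le M_{p,q}(l-C).
\end{equation}
The sums of $h$ along different levels are uncorrelated. It takes about $l^2$ blocks, that is $l^3$ letters, for their differences to pay for one slip. This explains the scaling in the first of our three propositions.

\begin{proposition}\label{lln}
Let $l,T\to\infty$, and let $p,q=N+O(T)$ be even. If $(p-q)/(2T)\to v$ and $\lambda/l\to\theta\in(0,\infty)$, then $M_{p,q}(\lambda)/(lT)\to(\sigma^2/\theta)\Lambda(\theta^2v/\sigma^2)$ in $L^1$.
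\end{proposition}

\begin{proposition}\label{var}
Let $l,T\to\infty$, and let $p,q=N+O(T)$ be even. Then $\VAR[R(p,q)]=o(N)$.
\end{proposition}

\begin{proposition}\label{corner}
The function $\Lambda$ is differentiable at $0$, with $\Lambda'(0)=0$.
\end{proposition}

Compare these with the case $\tau=0$ of Theorem \ref{short}. Proposition \ref{var} says that many slips remove the term $\sigma W_0(1)$. Proposition \ref{corner} is what removes $-|\xi|$, the price for the first $N$ blocks of the two sequences having different total lengths.

We now derive Theorem \ref{main} from these propositions, which are proved in Section \ref{s:prob}, and from the two lemmas of Section \ref{s:comb}.

\begin{proof}[Proof of Theorem \ref{main}]
Condition on the first letters. If they differ, put an independent block in front of $Y^\infty$ and renumber the blocks, keeping the word $Y$ as it is. This changes $S_N$ by $O(1)$. Let $N_X,N_Y$ be the least even numbers such that $X^{N_X}$ and $Y^{N_Y}$ cover $X$ and $Y$. They contain $O(l)$ extra letters, and by Chebyshev's inequality $N_X-N$ and $N_Y-N$ are $O_P(1+\sqrt T)$. Since $l=o(\sqrt N)$,
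\begin{equation}\label{Ln}
L_n=n-\frac{dN}2-S_N+R(N_X,N_Y)+o_P(\sqrt N).
\end{equation}

Let $r=\E R$, and let $p,q=N+o(T)$ be even. By (\ref{sandwich}) and Proposition \ref{lln}, for fixed $\epsilon>0$,
\[\frac{r(p,q\pm2\lceil\epsilon T\rceil)-r(p,q)}{l\lceil\epsilon T\rceil}\longrightarrow\frac{\sigma^2}\epsilon\big(\Lambda(\epsilon/\sigma^2)-\mu\big).\]
By Proposition \ref{corner}, the right side tends to $0$ with $\epsilon$. By Lemma \ref{concave}, $r(p,\cdot)$ is concave. Hence $r(p,q+2)-r(p,q)=o(l)$, and the same holds in the variable $p$. As the sequences $p,q$ were arbitrary, we can sum the increments and get
\[r(p,q)-r(N,N)=o(l\sqrt T)=o(\sqrt N)\qquad\text{for even }p,q=N+O(\sqrt T).\]

By Proposition \ref{var}, $(R(p,q)-r(N,N))/\sqrt N\to0$ in probability for such non-random $p,q$. This quantity is $C$-Lipschitz in $(p,q)/\sqrt T$. A finite net therefore gives $R(N_X,N_Y)=r(N,N)+o_P(\sqrt N)$. With (\ref{Ln}),
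\begin{equation}\label{Ln2}
L_n+S_N=n-\frac{dN}2+r(N,N)+o_P(\sqrt N).
\end{equation}
The left side depends on at most $CN$ block lengths, and each of them changes it by at most $C$. So it has sub-Gaussian tails around its mean on the scale $\sqrt N$, and the error in (\ref{Ln2}) is $o(\sqrt N)$ in $L^2$. The centering does not depend on the first letters. This proves (iii). It also proves (i), because $r(N,N)=(\kappa+o(1))lT$ and $\sqrt N=o(lT)$.

For (ii), regard an optimal alignment of $X$ and $Y$ as an alignment of $X^{N_X}$ and $Y^{N_Y}$. It is optimal up to $Cl$ letters. Its number $J$ of slips and its number $k$ of left out blocks change by $O(1)$. We apply Lemma \ref{comb}(b), the Lipschitz bounds, and Proposition \ref{lln} at $(N,N)$. They give a lattice path $\pi$ such that, for each fixed $\theta>0$,
\[H(\pi)-(l-C)\max(J,k/2)\ge(\kappa+o_P(1))\,lT,\qquad H(\pi)-\theta lJ\le(\kappa/\theta+o_P(1))\,lT .\]
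The errors do not depend on the alignment. Subtracting,
\[(1-C/l)\max(J,k/2)-\theta J\le\big(\kappa(1-\theta)/\theta+o_P(1)\big)T .\]
For $\theta<1$ this yields $J/T\le\kappa/\theta+o_P(1)$, and for $\theta>1$ the reverse inequality. So $J/T\to\kappa$ in probability. Taking $\theta=1$ gives $k\le2J+o_P(T)$, and $k\ge J$ by Lemma \ref{comb}(a).
\end{proof}

\section{Combinatorics of slips and left out blocks}\label{s:comb}

\begin{lemma}\label{comb}
Let $p\equiv q\pmod2$. Consider an alignment of $X^p$ and $Y^q$ with $u$ unmatched letters, $k$ left out blocks and $J$ slips.
\begin{itemize}
\item[(a)] We have $J\le k$, and at most $5k$ blocks are not in one-to-one pairs.
\item[(b)] There is a lattice path $\pi$ with $J(\pi)=J$ and
\[R(p,q)-\tfrac12\big(u-D(X^p,Y^q)\big)\le H(\pi)-(l-C)\max(J,k/2).\]
\end{itemize}
Moreover, (\ref{sandwich}) holds.
\end{lemma}

\begin{proof}
(a) List all $(i,j)$ such that block $i$ of $X^p$ and block $j$ of $Y^q$ have letters matched with each other, together with $(0,0)$ and $(p+1,q+1)$. The list is monotone in both coordinates, and $i\equiv j\pmod2$ throughout. Consider a step $(s,s')\ne(1,1)$ between consecutive entries. Then $\max(s,s')\ge2$, and the step passes over at least $\max(s,s')-1\ge\max(1,|s-s'|/2)$ left out blocks. So there are at most $k$ such steps, and $J\le k$ by the triangle inequality. An entry between two steps $(1,1)$ is a one-to-one pair. Hence at most $2k$ inner entries are not one-to-one pairs, and they involve at most $4k$ blocks.

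Next take any lattice path $\pi$ and put $i(j)=j+2\pi(j)$. We claim that
\begin{equation}\label{edit}
(i(1),\dots,i(q))\text{ becomes }(1,\dots,p)\text{ after }2J(\pi)\text{ insertions and deletions of terms.}
\end{equation}
Let $J_+$ and $J_-$ be the upward and downward variations of $\pi$. In the sequence $0,i(1),\dots,i(q),p+1$, fill in the $2J_+$ integers skipped by upward steps. The first visits to $1,\dots,p$ now occur in order. There are $q+2J_+=p+2J_-$ inner terms, so deleting $2J_-$ of them proves the claim. From (\ref{split}) and (\ref{edit}) we get
\begin{equation}\label{sum}
\sum_{j=1}^q|a_{i(j)}-b_j|=D(X^p,Y^q)+2R(p,q)-2H(\pi)+O(J(\pi)).
\end{equation}

Let $X^\pi$ be the word with first letter $X_1$ and block lengths $l+a_{i(j)}$, $1\le j\le q$. Since $i(j)\equiv j\pmod2$, (\ref{edit}) gives $D(X^p,X^\pi)\le2(l+C)J(\pi)$. Also, $D(X^\pi,Y^q)$ is at most the left side of (\ref{sum}). The triangle inequality now yields the lower bound in (\ref{sandwich}).

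(b) Put $\pi(j)=(i-j)/2$ if $(i,j)$ is a one-to-one pair, and $\pi(j)=\pi(j-1)$ for the other $j\in\{1,\dots,q\}$. Then $J(\pi)=J$. A one-to-one pair contains at least $|a_i-b_j|$ unmatched letters. The other blocks contain at least $(l-C)k$ unmatched letters.

The blocks between two consecutive one-to-one pairs can only be matched among themselves. So the number of their unmatched letters is at least the difference between their total lengths in the two words. Summing and using (a), the blocks outside the pairs also contain at least $2lJ-Ck$ unmatched letters. Therefore
\[u\ge\sum_{j=1}^q|a_{i(j)}-b_j|+(l-C)\max(2J,k).\]
With (\ref{sum}) this proves (b). For an optimal alignment, (b) gives the upper bound in (\ref{sandwich}).
\end{proof}

\begin{lemma}\label{concave}
On the positive even integers, $r(p,q)=\E R(p,q)$ is concave in each variable.
\end{lemma}

\begin{proof}
For words $x,y_1,y_2,y_3$ we have the classical crossing inequality
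\[|\LCS(x,y_1y_2y_3)|+|\LCS(x,y_2)|\le|\LCS(x,y_1y_2)|+|\LCS(x,y_2y_3)|.\]
Indeed, draw optimal alignments for the left side as monotone paths in the planar alignment grid. They meet at a vertex, and exchanging their tails gives alignments for the right side. Take $x=X^p$ and $y_1y_2y_3=Y^{q+2}$, where $y_1$ and $y_3$ have two blocks each. Taking expectations shows that $\E|\LCS(X^p,Y^q)|$ is concave in $q$, and by symmetry in $p$. It differs from $r$ by a linear function.
\end{proof}

\section{Probability estimates}\label{s:prob}
We call a random variable $Z$ \emph{concentrated on the scale $s$} if $\PP(|Z-\E Z|>us)\le2e^{-u^2/C}$ for all $u>0$. We use three standard facts \cite{BLM}.
\begin{itemize}
\item A function of $m$ independent variables, each of which changes it by at most $C$, is concentrated on the scale $\sqrt m$.
\item An almost surely finite supremum of Gaussian variables with variances at most $m$ is concentrated on the scale $\sqrt m$.
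\item For $K$ variables concentrated on the scale $s$,
\begin{equation}\label{max}
\E\max_i|Z_i-\E Z_i|\le Cs\sqrt{\ln(2K)} .
\end{equation}
\end{itemize}

\subsection{Paths with few jumps}
\begin{lemma}\label{few}
There is a random variable $\Xi\ge0$ with $\E\Xi\le C$ such that
\[|H(\pi)|\le\sqrt N\big(C\sqrt{J(\pi)}+\Xi\big)\]
for all lattice paths with $q\le2N$ and any endpoint. The same holds for $W(\pi)$ and all paths starting at level $0$ on intervals $[0,t]$, $t\le2N$.
\end{lemma}

\begin{proof}
Consider the paths with $J(\pi)\le k$. In the lattice case, condition on $(a_i)$ and assume $k\le N$, since otherwise the bound is trivial. Cut $[0,2N]$ into $k+1$ intervals of length at most $CN/(k+1)$. The \emph{itinerary} of a path lists, in order, its unit jumps up, its unit jumps down, and its passages to the next interval. There are at most $3^{2k+1}$ itineraries.

For a given itinerary the weight is a sum of at most $2k+1$ martingale increments, each on a prescribed level and within a prescribed interval. By Doob's inequality, its largest absolute value has mean at most $C\sqrt{N(k+1)}$. This largest value is concentrated on the scale $\sqrt N$. Hence the maximum over all itineraries exceeds $\sqrt N(C\sqrt{k+1}+u)$ with probability at most $e^{-k-u^2/C}$. Summing over $k$ finishes the proof.
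\end{proof}

By this lemma and Brownian scaling, the maximum defining $G(t,y)$ is attained and $\E G(t,y)\le C(t+1)$. The function $\E G$ is superadditive in $(t,y)$, and it is even and $1$-Lipschitz in $y$. So the limit defining $\Lambda$ exists, locally uniformly in $v$. The function $\Lambda$ is concave, even and $1$-Lipschitz, and
\begin{equation}\label{super}
\E G(t,y)\le t\Lambda(y/t).
\end{equation}

\begin{lemma}\label{mu}
We have $1\le\mu\le\frac14(2+\sqrt{2\ln2})^2<2.53$.
\end{lemma}

\begin{proof}
The maximum of $W(\pi)$ over the paths from $0$ on $[0,1]$ with $k$ jumps, all upward, has the law of the largest eigenvalue of a GUE matrix of size $k+1$ \cite{Ba,GTW}. Its mean is $(2+o(1))\sqrt k$, so $\mu\ge\Lambda(1)\ge1$. By scaling and superadditivity, the corresponding mean on $[0,t]$ is at most $2\sqrt{tk}$.

Now prescribe any $k$ signs for the jumps, and index the paths by their jump times. The variance of $W(\pi)-W(\pi')$ is twice the time during which $\pi\neq\pi'$. It is largest when all signs agree. By the Sudakov--Fernique inequality, the mean of the maximum is again at most $2\sqrt{tk}$. By Gaussian concentration, maximizing over the $2^k$ choices of signs adds at most $\sqrt{2tk\ln2}$. By Lemma \ref{few}, restricting to $k\le Ct$ changes $\E G(t,0)$ by $o(t)$. So (\ref{max}) gives
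\[\E G(t,0)\le\max_k\big\{(2+\sqrt{2\ln2})\sqrt{tk}-k\big\}+o(t),\]
which is the upper bound.
\end{proof}

\subsection{The Brownian limit}
\begin{proof}[Proof of Proposition \ref{lln}]
Put $y=(p-q)/2$. The maximum of $\sigma W(\pi)-\lambda J(\pi)$ over the paths from $0$ to $y$ on $[0,q]$ has the law of $\lambda G(\sigma^2q/\lambda^2,y)$. Its mean, divided by $lT$, has the stated limit. Given $(a_i)$, the variable $M_{p,q}(\lambda)$ is concentrated on the scale $\sqrt N=o(lT)$. So it suffices to show that $\E[M_{p,q}(\lambda)\mid(a_i)]$ differs from the Brownian mean by $o(lT)$ in $L^1$.

\emph{Truncation.} Let $K=\lceil C_1T\rceil$ with $C_1$ large. By Lemma \ref{few}, a path with $k>K$ jumps beats a path with $|y|$ jumps by at most
\[2\Xi\sqrt N+2Cl\sqrt{Tk}-\lambda(k-|y|)\le2\Xi\sqrt N .\]
In both problems we may therefore restrict to $J(\pi)\le K$. Let $\mathcal P$ be the set of such lattice paths. The number of ways to choose at most $K$ signs and integer jump times is at most
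\[(K+1)2^K\binom{q+K}K\le\exp(CT\ln l).\]

\emph{Rounding.} Round the jump times of a path down to integers. This produces a member of $\mathcal P$ and does not increase $J$. For given signs and rounded times, the largest change of $W(\pi)$ has mean at most $CK$, since it is bounded by a sum of $2K$ oscillations over unit intervals. It is concentrated on the scale $\sqrt K$. By (\ref{max}), restricting the Brownian problem to $\mathcal P$ changes its mean by at most $CT\sqrt{\ln l}$.

\emph{Replacement.} We use Lindeberg's method with a smoothed maximum, as in \cite{Ch1}. For $z\in\mathbb R^{\mathcal P}$ let
\[f(z)=\beta^{-1}\ln\sum_{\pi\in\mathcal P}e^{\beta(z_\pi-\lambda J(\pi))}.\]
This function is within $C\beta^{-1}T\ln l$ of the maximum. The absolute values of its second and third partial derivatives sum to at most $2\beta$ and $6\beta^2$.

Fix $(a_i)$. Replace the vectors $h(\cdot,b_j)$, one at a time, by independent centered Gaussian vectors with the same covariance $\Gamma(x,x')=\E[h(x,b)h(x',b)]$. They are indexed by the finitely many values of $a$, so their sup norms have bounded third moments. By Taylor's formula, the mean of $f((H(\pi))_\pi)$ changes by at most $CN\beta^2$ in total.

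The covariance of the resulting Gaussian field differs from that of $(\sigma W(\pi))_{\pi\in\mathcal P}$ by
\[\mathcal E(\pi,\pi')=\sum_{j=1}^q\Big(\Gamma(a_{j+2\pi(j)},a_{j+2\pi'(j)})-\sigma^2\mathbf 1_{\{\pi(j)=\pi'(j)\}}\Big).\]
By Gaussian interpolation, passing from one field to the other changes the mean of $f$ by at most $\beta\max|\mathcal E|$. Each term of $\mathcal E$ is centered with respect to $(a_i)$. By (\ref{edit}), after discarding at most $4K$ terms, each $a_i$ occurs at most twice. So (\ref{max}) gives
\[\E\max|\mathcal E|\le CK+C\sqrt{NT\ln l}\le ClT\sqrt{\ln l}.\]
With $\beta=l^{-2/3}$, the errors of this step add up to $O(Tl^{2/3}\ln l)=o(lT)$.
\end{proof}

\subsection{Variance of the remainder}
We combine the counting of alignments from \cite{MT} with averaging and hypercontractivity, as introduced in first passage percolation by Benjamini, Kalai and Schramm \cite{BKS}. For the relation between variance and the overlap of optimizers, see \cite{Ch2}. The usual argument does not apply as it stands, because almost every block has an influence of order one. What is spread out is the \emph{partner} of a block.

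\begin{proof}[Proof of Proposition \ref{var}]
Let $\omega=(\omega_e)$ be the family of all $a_i$ and $b_j$. Write $\Delta_ef=f-\E_ef$, where $\E_e$ averages over $\omega_e$. For $R=R(p,q)$ we have $|\Delta_eR|\le C$.

Choose an optimal alignment by a fixed rule, and let $\mathcal A$ be its set of one-to-one pairs. As $D(X^p,Y^q)\le CN$, at most $CN/l$ blocks are left out. By Lemma \ref{comb}(a), $\mathcal A$ misses at most $CN/l$ blocks. It is determined by the blocks it misses, so it belongs to a non-random family of $e^{o(N)}$ sets.

\emph{Step 1: the influence of a block.} Put $F_e=h(a_i,b_j)$ if $e$ is one of the two coordinates of a pair $(i,j)\in\mathcal A$, and $F_e=0$ otherwise. We claim that
\begin{equation}\label{infl}
\sum_e\E|F_e-\Delta_eR|=o(N).
\end{equation}
Let $(i,j)\in\mathcal A$ and replace $b_j$ by $b'$. Keep the rest of the alignment, and match as many letters as possible within the pair. This shows that $D$ increases by at most $|a_i-b'|-|a_i-b_j|$. By (\ref{split}), $R$ increases by at least $h(a_i,b')-h(a_i,b_j)$. Averaging over $b'$ gives $\Delta_eR\le F_e$. The same holds for the coordinate $a_i$.

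Hence the negative parts of $F_e-\Delta_eR$ sum to at most $CN/l$. On the other hand, (\ref{max}) applied to the possible sets $\mathcal A$ gives
\[\sum_e\E[F_e-\Delta_eR]=2\,\E\sum_{(i,j)\in\mathcal A}h(a_i,b_j)=o(N).\]
This proves (\ref{infl}).

\emph{Step 2: averaging.} Let $m=\lfloor T^{1/4}\rfloor$. For $0\le s<m$, define $R^s$, $\mathcal A^s$ and $F^s_e$ with the blocks $2s+1,\dots,2s+p$ of $X^\infty$ in place of $X^p$, keeping their numbering. Let $\bar R$, $\bar F_e$ and $\phi_{ij}$ be the averages over $s$ of $R^s$, $F_e^s$ and $\mathbf 1_{\{(i,j)\in\mathcal A^s\}}$. Since $|\bar R-R|\le Clm=o(\sqrt N)$, it suffices to bound $\VAR[\bar R]$. Block $j$ has at most one partner, so
\begin{equation}\label{spread}
\E\phi_{ij}=\frac1m\sum_s\PP\big((i-2s,j)\in\mathcal A\big)\le\frac1m,\qquad\sum_{i,j}\phi_{ij}\le q .
\end{equation}

\emph{Step 3: resampling.} Obtain $\omega'=((a_i'),(b_j'))$ from $\omega$ by keeping each coordinate independently with probability $\rho$, and resampling it otherwise. By hypercontractivity on finite product spaces \cite[Chapter 10]{OD}, we can fix $\rho\in(0,1)$, depending only on the law of $a$, such that $\E[\phi(\omega)\phi(\omega')]\le\|\phi\|_{4/3}^2$ for all $\phi$. By (\ref{infl}),
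\[I(\rho):=\sum_e\E[\Delta_e\bar R(\omega)\,\Delta_e\bar R(\omega')]=\E\sum_e\bar F_e(\omega)\bar F_e(\omega')+o(N).\]
The last sum is an average over $s,s'$ of sums of products $h(a_i,b_j)h(a'_{i'},b'_{j'})$. Here $(i,j)\in\mathcal A^s(\omega)$, $(i',j')\in\mathcal A^{s'}(\omega')$, and $i=i'$ or $j=j'$.

By (\ref{spread}), the products in which both equalities hold contribute at most
\[C\sum_{i,j}\E[\phi_{ij}(\omega)\phi_{ij}(\omega')]\le C\sum_{i,j}(\E\phi_{ij})^{3/2}\le\frac{CN}{\sqrt m}=o(N).\]

For the other products, first replace the two sets of pairs by non-random ones. If $j=j'$ and $i\ne i'$, then $a_i$ is independent of the other three variables, so the product is centered. The case $i=i'$, $j\ne j'$ is symmetric. Each $(\omega_e,\omega_e')$ occurs in at most four products. So their sum is centered and concentrated on the scale $\sqrt N$. There are $e^{o(N)}$ choices for the two sets, and (\ref{max}) shows that these products also contribute $o(N)$. Thus $I(\rho)=o(N)$.

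Finally, let $\bar R=\sum_Uf_U$ be the orthogonal (Efron--Stein) decomposition over sets $U$ of coordinates. Then $I(\rho)=\sum_U|U|\rho^{|U|}\E[f_U^2]$, and $I(1)\le CN$. For each fixed $K$,
\[\VAR[\bar R]\le\rho^{-K}I(\rho)+I(1)/K\le o(N)+CN/K .\]
Since $K$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Absence of a corner}\label{s:corner}
The plan is that of \cite[Part I]{OA}. Independent trials show that good crossings of a strip are rare. We then choose a time scale on which staying in the strip is costly. A corner would make leaving the strip costly too.

\begin{proof}[Proof of Proposition \ref{corner}]
Suppose that $c=-\Lambda'(0+)>0$. Then $c\le1$, and by (\ref{super}),
\begin{equation}\label{cone}
\E G(t,y)\le\mu t-c|y| .
\end{equation}
For a path $\pi$ of duration $t$, its \emph{gain} is $\mathcal G(\pi)=W(\pi)-J(\pi)-\mu t$, and $\partial\pi$ is its final level minus its initial level. Both are additive under concatenation. Let $w$ be a large integer; in this proof $o(1)$ refers to $w\to\infty$. Within a finite strip of levels, the best gain between two given levels is continuous in the initial and final times.

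\emph{Step 1: good crossings are rare.} Let $\Phi(t)$ be the maximum of $\mathcal G(\pi)+c|\partial\pi|$ over the paths on $[0,t]$ which stay in $[-6w,6w]$. We claim that for each $\epsilon>0$,
\begin{equation}\label{rare}
\sup_t\PP(\Phi(t)\ge\epsilon w)=o(1).
\end{equation}
Suppose not. Call $\pi$ \emph{good} if $\mathcal G(\pi)+c\,\partial\pi\ge\epsilon w$. By symmetry, there are $p_0>0$, arbitrarily large $w$, and times $t=t(w)$ such that the strip contains a good path on $[0,t]$ with probability at least $p_0$.

We build a long path in cycles of duration $K_2w+t$. Suppose that a cycle starts at level $x$ and time $s$. Inspect the disjoint strips $x+13wi+[0,12w]$, $i=0,1,\dots$, during the last $t$ time units of the cycle. In the first strip which contains a good path, choose one by a fixed rule, and call its initial level $x+y$. Reach that level by a best path on $[s,s+K_2w]$, and then follow the good path.

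The variable $y$ is non-negative and independent of the Brownian increments on $[s,s+K_2w]$. The tail of $y/w$ is bounded by a geometric tail depending only on $p_0$. On the connecting path, the mean of $\mathcal G+c\,\partial$ is $\E f(y)$, where
\[f(y)=\E G(K_2w,y)-\mu K_2w+cy\ge-y-o(w).\]
Choose $K_1$ such that $\E[y;\,y>K_1w]\le\epsilon w/4$. Uniformly for $z=y/w\in[0,K_1]$,
\[f(y)/w=K_2\big(\Lambda(z/K_2)-\mu\big)+cz+o(1).\]
By the definition of $c$, this is at least $-\epsilon/4+o(1)$ if the constant $K_2$ is large.

So for some fixed large $w$, the mean of $\mathcal G+c\,\partial$ over a cycle is at least $\epsilon w/3$. The cycles are i.i.d.\ up to translation. With probability tending to one as $k\to\infty$, the first $k$ cycles thus form a path with $\mathcal G+c\,\partial\ge k\epsilon w/4$ and $|\partial|\le k^2$. But by (\ref{cone}) and Gaussian concentration, the probability that such a path exists tends to zero. This proves (\ref{rare}).

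\emph{Step 2: the time scale.} Put $\delta=c/18$ and fix a small $\alpha>0$. Let $Z_x(t)$ be the best gain of a path on $[0,t]$ from $x$ to $x$ within $x+[-4w,4w]$. Define
\[t_*=\inf\{t:\PP(Z_0(t)\ge-\delta w)<\alpha\}>0 .\]
For large $w$ this time is finite. Indeed, $Z_0(t)$ is the average of the $W_x(t)$ over $|x|\le4w$, plus an independent variable. So $\PP(|Z_0(t)|\le w)\to0$ as $t\to\infty$, while $\PP(Z_0(t)>w)=o(1)$ uniformly in $t$ by (\ref{rare}). By continuity,
\begin{equation}\label{quant}
\PP(Z_0(t)\ge-\delta w)\ge\alpha\ \text{ for all }t\le t_*,\qquad\PP(Z_0(t_*)>-\delta w)\le\alpha .
\end{equation}

Let $V$ be the best gain of a path on $[0,t_*]$ in $[-2w,2w]$, with free endpoints. Then
\begin{equation}\label{stay}
\PP(V>-\delta^2w)\le40\alpha/\delta+o(1).
\end{equation}
To see this, take a $\delta w/8$-net of $[-2w,2w]$ with at most $40/\delta$ levels. Assume that $\Phi(t_*)\le\delta^2w$, and that $Z_x(t_*)\le-\delta w$ for all $x$ in the net. A path with $|\partial\pi|\ge\delta w/8$ then gains at most $\delta^2w-c\delta w/8\le-\delta^2w$. Any other path has both endpoints within $\delta w/4$ of one net level $x$, so it gains at most $Z_x(t_*)+\delta w/2\le-\delta^2w$. Now (\ref{stay}) follows from (\ref{rare}) and (\ref{quant}).

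Call $\pi$ \emph{exceptional} if $\mathcal G(\pi)+c|\partial\pi|\ge3\delta w$. Let $\eta$ be the probability that $[-2w,2w]$ contains an exceptional path on some subinterval of $[0,t_*]$. The latest starting time of such a path is a stopping time for the time-reversed Brownian motions. By (\ref{quant}), with conditional probability at least $\alpha$ we can extend the path back to time $0$ inside $[-6w,6w]$, keeping $\partial\pi$ and losing at most $\delta w$.

Next consider the first time at which some path in $[-6w,6w]$, started at time $0$, ends in $[-2w,2w]$ with $\mathcal G+c|\partial|\ge2\delta w$. It is a stopping time, and it is at most $t_*$ with probability at least $\alpha\eta$. Extending forward in the same way gives $\alpha^2\eta\le\PP(\Phi(t_*)\ge\delta w)$. Hence $\eta=o(1)$.

\emph{Step 3: every long path loses.} At each point of a path started at $0$, its \emph{anchor} is the integer $j$ such that $jw$ is the last multiple of $w$ visited. In a time slab of length $t_*$, the anchors form a nearest-neighbour sequence $\mathbf j=(j_0,\dots,j_r)$. They cut this part of the path into pieces numbered $0,\dots,r$. Piece $i$ stays within distance $w$ of $j_iw$, and has $|\partial|=w$ if $0<i<r$.

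Let $V(\mathbf j)$ be the best gain of a path on $[0,t_*]$ that can be cut into pieces with these two properties. For $\theta>0$ put
\[\chi=\sum_{\mathbf j:\,j_0=0}\E e^{\theta V(\mathbf j)/w},\qquad B=e^{3\theta\delta}.\]
Different slabs are independent. Summing over all sequences of anchors gives
\[\E\exp\big(\theta(G(kt_*,0)-\mu kt_*)/w\big)\le\chi^k\qquad\text{for all }k\ge1 .\]
If $\chi<1$, Jensen's inequality contradicts the definition of $\mu$. It remains to arrange that $\chi<1$.

Along a path, $\mathcal G\pm c\,\partial$ is continuous except for downward jumps, because $c\le1$. So a piece with $\mathcal G+c|\partial|\ge3\delta wm$ contains $m$ successive exceptional paths. By the strong Markov property, the probability of finding in $[0,t_*]$, in time order, $m_0,\dots,m_r$ exceptional paths in the strips prescribed by $\mathbf j$ is at most $\eta^{m_0+\dots+m_r}$.

Assume $\eta B\le1/2$. For $r\ge2$ we have $c(r-1)\ge6\delta(r+1)$, and hence
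\[\E e^{\theta V(\mathbf j)/w}\le e^{-\theta c(r-1)}\Big(\sum_{m\ge0}B^{m+1}\eta^m\Big)^{r+1}\le(2/B)^{r+1}.\]
For the three sequences with $r\le1$ we have $V(\mathbf j)\le V$. Using (\ref{stay}) and $\PP(V\ge3\delta wm)\le\eta^m$, we obtain
\[\chi\le3\Big(e^{-\theta\delta^2}+B\big(40\alpha/\delta+o(1)\big)+2\eta B^2\Big)+\sum_{r\ge2}2^r(2/B)^{r+1}.\]
This is less than $1$ if we take first $\theta$ large, then $\alpha$ small, and finally $w$ large.
\end{proof}

\subsection{Sequences of length at most of order $l^3$}
\begin{proof}[Proof of Theorem \ref{short}]
Now $\sqrt N=O(l)$, so the blocks cut at the end of $X$ and $Y$ must be treated with more care. Put $\xi_N=\frac12\sum_{i=1}^N(a_i-b_i)$ and
\[\Psi=\max_\pi\big\{H(\pi)-lJ(\pi)-|l\pi(N+1)+\xi_N|\big\},\]
where $\pi$ runs over the lattice paths with $q=N$ and free endpoint. Compare a maximizer with the constant path. By Lemma \ref{few} it has $O_P(1)$ jumps, and if $\tau=0$ it is constant with probability tending to one. We claim that
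\begin{equation}\label{Psi}
L_n=n-\frac{dN}2-S_N+\Psi+O_P(1).
\end{equation}

With the notation of the proof of Theorem \ref{main}, $N_X$ and $N_Y$ are $N+O_P(1)$. Regard an optimal alignment of $X$ and $Y$ as an alignment of $X^{N_X}$ and $Y^{N_Y}$ with $k$ left out blocks. Lemmas \ref{comb} and \ref{few} give
\[-O_P(l)\le R(N_X,N_Y)-Cl\le\sqrt N(C\sqrt k+\Xi)-(l-C)k/2 .\]
So $k=O_P(1)$. By Lemma \ref{comb}(a), the last one-to-one pair $(p,q)$ of blocks lying entirely in $X$ and $Y$ satisfies $p,q=N+O_P(1)$. Cutting the alignment after this pair gives
\begin{equation}\label{cut}
D(X,Y)\ge D(X^p,Y^q)+\big||X^p|-|Y^q|\big|=D(X^p,Y^q)+|l(p-q)+2\xi_N|+O_P(1).
\end{equation}
The first part of the alignment is optimal for $X^p$ and $Y^q$. Apply Lemma \ref{comb}(b) to it, and stop or prolong the resulting path to length $N$, keeping its endpoint. This proves ``$\le$'' in (\ref{Psi}).

Conversely, let $y$ be the endpoint of a maximizer for $\Psi$. Choose $q=N+O_P(1)$ and $p=q+2y$ such that $X^p$ and $Y^q$ are prefixes of $X$ and $Y$. The remaining parts of $X$ and $Y$ start with the same letter and have $O_P(1)$ blocks. Both are within distance $O_P(1)$ of prefixes of one periodic word with blocks of length $\lfloor l\rfloor$. So their distance is the difference of their lengths plus $O_P(1)$, and (\ref{cut}) holds in the reverse direction up to $O_P(1)$. The lower bound in (\ref{sandwich}), applied to the stopped or prolonged maximizer, proves ``$\ge$'' in (\ref{Psi}).

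For fixed $k$, the vectors
\[\Big(\tfrac12\big(g(a_j)+g(b_j)\big),\ \tfrac12(a_j-b_j),\ \big(h(a_{j+2x},b_j)\big)_{|x|\le k}\Big),\qquad j\ge1,\]
form a bounded, centered, stationary sequence with finite range of dependence. All their coordinates, over all $j$, are mutually uncorrelated. By Donsker's theorem for such sequences, their partial sums divided by $\sqrt N$ converge to independent Brownian motions with variances $\nu$, $\E[a^2]/2$ and $\sigma^2$.

If $\tau=0$, this and (\ref{Psi}) give the limit law. If $\tau>0$, then $l/\sqrt N\to\tau^{-1/2}$, and the maximum over paths with at most $k$ jumps converges by the continuous mapping theorem. By Lemma \ref{few}, the number of jumps of a maximizer is tight, both for $\Psi$ and for its limit. So we may let $k\to\infty$.

Finally, $L_n$ is concentrated on the scale $\sqrt N$, so convergence in law implies convergence of all moments.
\end{proof}

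\end{document}
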